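# Sharp Concurvity Thresholds for Spurious Local Minima in Varying-Coefficient Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The varying-coefficient additive model can be fitted by alternating between its additive components and its coefficient functions, but the least squares criterion is not convex. We ask when it has local minima other than the true functions. Suppose that the covariates are time-invariant, that their concurvity spectrum lies in $[a,b]$, and that $r$ products are fitted per covariate. The population criterion has no spurious local minimum if $1/a-1/b\le 2r^{1/2}$. For every $0<a<1<b$ violating this inequality there is a smooth model, with sufficiently many covariates, in which the alternating algorithm is trapped from an open set of starting values. With two covariates and $r=1$, the exact threshold is a maximal correlation of $4/5$. Strictly below these thresholds, and under regularity conditions on the sampling and the knots, all local minimizers of the sample spline criterion obey a common $L^2$ error bound. The rate is $n^{-2/5}$ for dense designs and functions with bounded second derivatives.

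**Key Words:** alternating least squares, backfitting, concurvity, functional data, maximal correlation.

## 1 INTRODUCTION

Zhang & Wang (2015) relate a functional response $W(t)$ to covariates $\mathbf Z=(Z_1,\ldots,Z_d)^\top$ through the varying-coefficient additive model
$$E\{W(t)\mid \mathbf Z=\mathbf z\}=\beta_0^*(t)+\sum_{k=1}^d\beta_k^*(t)\phi_k^*(z_k). \tag{1}$$
They estimate the $\phi_k^*$ from the time-integrated response and then obtain the $\beta_k^*$ by a varying-coefficient regression. They remark that these two steps can be repeated, and report that doing so brought no gain in simulations.

In that setting the iteration starts from a consistent estimate, because $\int\beta_k^*=1$ is assumed. A covariate that redistributes the response over time without changing its total has $\int\beta_k^*=0$, and integration removes it. In their traffic application, a covariate that changed when spectators leave, but not how many, would be of this kind. A natural remedy is to minimize the least squares criterion from some other starting value. Can the iteration then settle on a wrong answer, even with unlimited data?

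We show that it can, and we find exactly how much dependence among the covariates this takes. Let $[a,b]$ contain the concurvity spectrum, defined in (2) below. With one product per covariate, the population criterion has no spurious local minimum if $1/a-1/b\le2$. No weaker condition on $a<1<b$ suffices for all $d$. Fitting $r$ products per covariate changes the constant to $2r^{1/2}$, which is again sharp. For $d=2$ and $r=1$ the answer is different: spurious minima are absent when the maximal correlation is below $4/5$, and they occur in a sinusoidal model at every value in $(4/5,1)$.

Later work on model (1) includes multistep procedures built on pilot estimates (Hu et al. (2019, 2021)) and a direct fit with a nonconvex objective (X. Zhang et al. (2020)). Connor et al. (2012) fit a factor model of the same form by iteration. We know of no description of the local minima in this literature. For $d=1$, the absence of spurious minima goes back to Baldi & Hornik (1989). For $d>1$ the criterion is that of a linear network with a sparse first layer. For such networks Lin et al. (2020) exclude spurious valleys when the blocks are uncorrelated, the response is scalar, or the rank constraints are vacuous.

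The closest quantitative results concern the recovery of a single low-rank matrix. For a rank-one target and search rank $r$, the sharp restricted isometry condition corresponds to $b/a<1+2r^{1/2}$. See R. Y. Zhang et al. (2019) and R. Y. Zhang (2021) for symmetric matrices, and H. Zhang et al. (2021) for asymmetric matrices with $r=1$. McRae & Zhang (2026) treat noisy and penalized problems, and McRae (2026) gives guarantees beyond restricted isometry. Model (1) has $d$ separate rank constraints and a structured Hessian. Our condition reads $b/a\le1+2br^{1/2}$, so it allows unbounded condition numbers. For two covariates and $r=1$, the critical condition number is $9$ instead of $3$.

Section 2 describes the criterion and the algorithms, and Section 3 states the results. Section 4 gives an explicit example and Section 5 lists what remains open. Assumptions and proofs are in the appendices.

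## 2 METHODOLOGY

Let $\mathcal T=L^2([0,1],f_T)$, where $f_T$ is the density of the observation times. Let $H_k$ be the space of centred, square integrable functions of $Z_k$. We assume throughout that, for constants $0<a\le1\le b$,
$$a\sum_{k=1}^d\operatorname{var}(g_k)\le\operatorname{var}\Big(\sum_{k=1}^dg_k\Big)\le b\sum_{k=1}^d\operatorname{var}(g_k),\qquad g_k\in H_k. \tag{2}$$
The best constants are the end points of the concurvity spectrum (Buja et al. (1989), Donnell et al. (1994)). For $d=2$ they are $1\mp\rho$, where $\rho$ is the maximal correlation of $Z_1$ and $Z_2$. For a Gaussian copula they are the extreme eigenvalues of the correlation matrix (Guo & Zhang (2022)).

Write $\phi\otimes\beta$ for the surface $\phi(z)\beta(t)$. We regard an element of $H_k\otimes\mathcal T$ also as a Hilbert–Schmidt operator, with norm $\|\cdot\|$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. The truth is $X^*=(X_1^*,\ldots,X_d^*)$, where $X_k^*=\phi_k^*\otimes\beta_k^*$. A *fit* is a tuple $X$ with
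$$X_k=\sum_{l=1}^r\phi_{kl}\otimes\beta_{kl},\qquad \phi_{kl}\in H_k,\quad\beta_{kl}\in\mathcal T,$$
and $\|X\|^2=\sum_k\|X_k\|^2$. The choice $r=1$ is model (1) itself. After the mean function is removed, the population least squares criterion is, up to a constant,
$$L(X)=E\int\Big[\sum_{k=1}^d\{X_k(Z_k,t)-X_k^*(Z_k,t)\}\Big]^2f_T(t)\,dt. \tag{3}$$

A *second-order point* is a value of the functions $(\phi_{kl},\beta_{kl})$ at which the gradient of the criterion vanishes and the Hessian is nonnegative. Every local minimizer is a second-order point.

A *trap* is an open ball of tuples, with closure excluding $X^*$, such that the infimum of $L$ over fits in the ball is strictly below its infimum over fits on the boundary.

### 2.1 Estimation

The *alternating algorithm* repeats two linear least squares problems.

*Step I.* Minimize the criterion over all the $\phi_{kl}$, with the $\beta_{kl}$ fixed.

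*Step II.* Minimize it over all the $\beta_{kl}$, with the $\phi_{kl}$ fixed.

**PROPOSITION 1.** *Every trap contains a local minimizer of $L$. It also contains a nonempty, relatively open set of fits that the alternating algorithm never leaves.*

*Backfitting* instead minimizes $L$ over one surface $X_k$ at a time, by a truncated singular value decomposition. In the greedy version, $k$ is chosen to give the largest decrease. In the random version, it is drawn uniformly and independently at each step.

The data are
$$Y_{ij}=\beta_0^*(T_{ij})+\sum_{k=1}^dX_k^*(Z_{ik},T_{ij})+U_i(T_{ij})+e_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,N_i,$$
where $U_i$ is a subject-specific process and $e_{ij}$ is measurement error. The sample criterion is
$$L_n=\frac1n\sum_{i=1}^n\frac1{N_i}\sum_{j=1}^{N_i}\Big\{Y_{ij}-\beta_0(T_{ij})-\sum_{k,l}\beta_{kl}(T_{ij})\phi_{kl}(Z_{ik})\Big\}^2. \tag{4}$$
Here the $\phi_{kl}$ are splines with $K_A$ interior knots, and all functions of time lie in one spline space with $K_C$ interior knots. We report each fitted surface $\hat X_k$ after centring it at its sample mean over $Z_{1k},\ldots,Z_{nk}$, and absorb that mean into $\hat\beta_0$.

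### 2.2 Remarks

Take $r=1$, $f_T=1$ and the starting values $\beta_k\equiv1$. Step I is then the additive regression of $\int W$ on $\mathbf Z$, and it returns $\phi_k^*\int\beta_k^*$. Thus the population version of Zhang and Wang's estimator is the first sweep of the alternating algorithm from this particular start.

We call a model *regular* if $f_T=1$, the density of $\mathbf Z$ is bounded away from zero and infinity on $[0,1]^d$, all true functions are infinitely differentiable, and $\int\beta_k^*=1$ for every $k\ge1$. Our counterexamples are regular. Our positive results place no condition on $\int\beta_k^*$.

## 3 THEORETICAL PROPERTIES

### 3.1 Any number of covariates

**THEOREM 1.** *Let $r\ge1$.*

*(i) Suppose that (2) holds with*
$$1/a-1/b\le2r^{1/2}. \tag{5}$$
*Then, for every $d$ and every truth of the form (1), each second-order point of $L$ has $X=X^*$.*

*(ii) If $0<a<1<b$ and (5) fails, then for some $d$ there is a regular model satisfying (2) for which $L$ has a trap.*

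*Remark 1.* For $r=1$, condition (5) holds whenever $a\ge1/2$. This covers every equicorrelated Gaussian copula with correlation in $(0,1/2]$, although $b/a$ then diverges with $d$. The simulation design of Zhang & Wang (2015) has $(a,b)=(0.4,1.6)$. It satisfies (5) but not $b/a<3$.

*Remark 2.* Any $r\ge1/(4a^2)$ removes all spurious minima, whatever $d$ and $b$ may be.

### 3.2 Two covariates

For $d=2$ and $r=1$, condition (5) becomes $\rho\le(5^{1/2}-1)/2\approx0.618$. The true threshold is higher.

**THEOREM 2.** *Let $r=1$.*

*(i) If $d=2$ and $\rho<4/5$, then each second-order point of $L$ has $X=X^*$.*

*(ii) For every $\rho\in(4/5,1)$ there is a regular model with $d=2$ and maximal correlation $\rho$ for which $L$ has a trap.*

*(iii) For every $d\ge3$ and $\delta\in(2^{-1/2},1)$ there is a regular model, satisfying (2) with $(a,b)=(1-\delta,1+\delta)$, for which $L$ has a trap.*

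*Remark 3.* Let $\delta_d$ be the infimum of those $\delta$ for which a trap can occur with $d$ covariates, $r=1$ and $(a,b)=(1-\delta,1+\delta)$. Theorems 1 and 2 give
$$\delta_2=4/5,\qquad \delta_d\le2^{-1/2}\ \ (d\ge3),\qquad \inf_d\delta_d=(5^{1/2}-1)/2 .$$

### 3.3 Backfitting

**THEOREM 3.** *(i) If (5) holds strictly, there is $\kappa>0$, depending only on $a$, $b$ and $r$, such that greedy backfitting from any starting fit satisfies*
$$L(X^{(j)})\le(1-\kappa/d)^jL(X^{(0)}).$$
*Random backfitting satisfies the same bound in expectation.*

*(ii) Let $d=2$ and $r=1$. For every $\rho\in((5^{1/2}-1)/2,\,1)$ there is a regular model with maximal correlation $\rho$ in which backfitting has a fixed point other than $X^*$.*

*Remark 4.* For $\rho<4/5$ the fixed point in (ii) is a saddle point, by Theorem 2. The criterion can be decreased from it, but only by changing both surfaces together. The golden ratio also appears in the sharp bound for hard thresholding of Shen & Li (2018).

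### 3.4 Spline estimators

As in Zhang & Wang (2015), let $\rho_A$ and $\rho_C$ be the sums of the uniform spline approximation errors of the $\phi_k^*$ and of the $\beta_k^*$, $k\ge0$, respectively. Let $N_H=n/\sum_iN_i^{-1}$.

**THEOREM 4.** *Let Assumptions 1–4 in Appendix A hold.*

*(i) Suppose that either (5) holds strictly, or $d=2$, $r=1$ and $\rho<4/5$. Then, uniformly over all second-order points of $L_n$,*
$$\|\hat\beta_0-\beta_0^*\|^2+\|\hat X-X^*\|^2=O_p\Big(\frac{K_A}n+\frac{K_AK_C}{nN_H}+\rho_A^2+\rho_C^2\Big). \tag{6}$$

*(ii) If $L$ has a trap, then with probability tending to one $L_n$ has a local minimizer for which $\|\hat X-X^*\|$ exceeds a fixed positive constant.*

*Remark 5.* Suppose that the true functions have bounded second derivatives, the splines are cubic, $K_A\asymp K_C\asymp n^{1/5}$ and $N_H\ge n^{1/5}$. Then (6) is $O_p(n^{-4/5})$. This is the rate of the two-step estimator, and it now holds for every local minimizer, including when $\int\beta_k^*=0$. If $r>1$, keeping only the leading singular term of $\hat X_k$ restores the form (1) and at most doubles $\|\hat X_k-X_k^*\|$.

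## 4 AN EXAMPLE

Let $f_T=1$, and let $(Z_1,Z_2)$ have density
$$p(z_1,z_2)=\frac{1-\rho^2}{1-2\rho\cos\{2\pi(z_1-z_2)\}+\rho^2}=1+2\sum_{j\ge1}\rho^j\cos\{2\pi j(z_1-z_2)\} \tag{7}$$
on $[0,1]^2$. The marginals are uniform and different Fourier frequencies are uncorrelated. Frequency $j$ has canonical correlation $\rho^j$, so the maximal correlation is $\rho$.

For $\rho>4/5$ put $\mu=(2/5)^{1/2}$ and $\eta=(\rho^2-\mu^2)^{1/2}$, and define $\vartheta$ by $(\mu,\eta)=\rho(\cos\vartheta,\sin\vartheta)$. Let
$$\begin{aligned}
\phi_1(z)&=2^{1/2}\cos2\pi z, & \psi_1(z)&=2^{1/2}\sin2\pi z,\\
\phi_2(z)&=2^{1/2}\cos(2\pi z-\vartheta), & \psi_2(z)&=-2^{1/2}\sin(2\pi z-\vartheta),\\
f_+(t)&=(4-5\mu)^{1/2}, & f_-(t)&=(8+10\mu)^{1/2}\cos\pi t.
\end{aligned}$$
With upper signs for $k=1$ and lower signs for $k=2$, the truth is
$$\phi_k^*=\tfrac52\mu\eta\,\phi_k+\psi_k,\qquad\beta_k^*=(1+\mu)f_+\pm(1-\mu)f_- . \tag{8}$$
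After rescaling the factors, this is a regular model. Appendix B shows that
$$X_k=\phi_k\otimes\beta_k,\qquad\beta_k=\tfrac12\eta\{(4+5\mu)f_+\mp(4-5\mu)f_-\}, \tag{9}$$
is a strict local minimizer and the centre of a trap.

This fit reverses both time trends. The true first coefficient function decreases and the second increases, whereas the fitted ones do the opposite. The unexplained fraction of the signal is
$$L(X)/L(0)=10(1-\rho^2)/(35\rho^2-8),$$
which tends to $1/4$ as $\rho\downarrow4/5$.

## 5 DISCUSSIONS

The conditions in Theorems 1 and 2 involve only the distribution of the covariates, so they can be examined before any response is recorded. When they fail, a moderate increase in $r$ removes the spurious minima without changing the rate in (6).

Three matters are not settled here. The first is the value of $\delta_d$ for fixed $d\ge3$. The second is whether spurious local minima exist at $\rho=4/5$ exactly. The third concerns the alternating algorithm below the thresholds. We prove that every stationary point other than the truth has a direction of negative curvature, but not that the algorithm avoids such points from almost every start. Convergence from every start is proved only for population backfitting.

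## APPENDIX A: Assumptions

These assumptions are used only in Theorem 4.

*Assumption 1.* The integers $d$ and $r$ are fixed, and the $N_i\ge1$ are nonrandom. The $\mathbf Z_i$, $U_i$, $T_{ij}$ and $e_{ij}$ are mutually independent copies of $\mathbf Z$, $U$, $T$ and $e$. Moreover $EU(t)=0$, $\sup_tEU(t)^2<\infty$, $Ee=0$ and $Ee^2<\infty$.

*Assumption 2.* The densities of $T$ and $\mathbf Z$ are bounded away from zero and infinity on $[0,1]$ and $[0,1]^d$.

*Assumption 3.* The true functions are bounded, and $\rho_A+\rho_C\to0$.

*Assumption 4.* The splines have fixed orders and bounded mesh ratios, $K_A,K_C\to\infty$, and $K_AK_C\log(n)/n\to0$.

The product condition in Assumption 4 is not imposed by Zhang & Wang (2015), but their choice $K_A\asymp n^{1/5}$, $K_C\asymp n^{1/4}$ satisfies it. We do not require $N_i\to\infty$.

## APPENDIX B: Proofs

### Traps

*Proof of Proposition 1.* The condition $\operatorname{rank}X_k\le r$ says that all determinants $\det(\langle X_k,u_i\otimes v_j\rangle)$ of order $r+1$ vanish. The set of fits is therefore weakly closed. Since $L$ is weakly lower semicontinuous, it attains its minimum over the fits in the closed ball. By the definition of a trap, it does so in the interior.

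Let $\ell$ be the infimum of $L$ over fits on the boundary, and consider the fits in the ball with $L<\ell$. Each step of the algorithm minimizes the convex function $L$ over a linear space of fits containing the current one. The segment joining consecutive iterates thus consists of fits with $L<\ell$, and cannot meet the boundary. □

### Optimality conditions

From now on the $H_k$ may be any closed spaces of centred random variables satisfying (2), and $\mathcal T$ may be any Hilbert space. Define the self-adjoint operator $G$ on $\bigoplus_kH_k\otimes\mathcal T$ by $\langle X,GX\rangle=\|\sum_kX_k\|^2$. Then $aI\le G\le bI$, and the diagonal blocks of $G$ are identities.

To treat $L$ and $L_n$ together, write $R=X-X^*$ and consider
$$F(X)=\langle R,\tilde GR\rangle-2\langle\Xi,R\rangle,\qquad S=\tilde GR-\Xi, \tag{10}$$
with $\tilde G$ self-adjoint. The case $\tilde G=G$, $\Xi=0$ is $L$.

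Perturb $(\phi_{kl},\beta_{kl})$ in the direction $(u_{kl},v_{kl})$, and put $\Delta_k=\sum_l(u_{kl}\otimes\beta_{kl}+\phi_{kl}\otimes v_{kl})$. A second-order point is characterized by the conditions, for all $(u,v)$,
$$\langle S,\Delta\rangle=0,\qquad \mathcal Q(u,v):=\langle\Delta,\tilde G\Delta\rangle+2\sum_{k,l}\langle S_k,u_{kl}\otimes v_{kl}\rangle\ge0. \tag{11}$$

Call $(X,S)$ *$\gamma$-aligned* if, for each $k$, the row and column spaces of $S_k$ are orthogonal to those of $X_k$, and $\sigma_1(S_k)\le\gamma\sigma_r(X_k)$. The next lemma is a blockwise form of an observation of Ha et al. (2020).

**LEMMA 1.** *If the diagonal blocks of $\tilde G$ are at most $\gamma I$, then $(X,S)$ is $\gamma$-aligned at every second-order point.*

*Proof.* The first condition in (11) gives the orthogonality.

If $X_k$ has rank $r$, an invertible linear change of its factors puts them in singular value form, with $\|\phi_{kl}\|^2=\|\beta_{kl}\|^2=\sigma_l(X_k)$. Perturb only the $r$th pair, by unit vectors $u$ and $\pm v$ orthogonal to the column and row spaces of $X_k$. Then $\|\Delta\|^2=2\sigma_r(X_k)$, and (11) gives $|\langle S_k,u\otimes v\rangle|\le\gamma\sigma_r(X_k)$.

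If the rank is smaller, we can arrange that $\phi_{kr}=0$ or $\beta_{kr}=0$. Then $\Delta$ does not involve $v_{kr}$ or $u_{kr}$, respectively, and (11) forces $S_k=0$. □

**LEMMA 2.** *Let $aI\le\tilde G\le bI$, let $S=\tilde GR-\Xi$, and let $(X,S)$ be $\gamma$-aligned. If $\gamma(1/a-1/b)<2r^{1/2}$, then $\|R\|\le C\|\Xi\|$, where $C$ depends only on $a$, $b$, $r$ and $\gamma$.*

*Proof.* Put $c=(1/a+1/b)/2$ and $h=(1/a-1/b)/2$. Since $R=\tilde G^{-1}(S+\Xi)$ and $\tilde G^{-1}-cI$ has operator norm at most $h$,
$$\|R-cS\|\le h\|S\|+\|\Xi\|/a. \tag{12}$$

By alignment, the nonzero singular values of $X_k-cS_k$ are those of $X_k$ together with those of $cS_k$. Since $X_k^*$ has rank at most one, the Eckart–Young theorem shows that $\|R_k-cS_k\|^2$ is at least the sum of their squares with the largest omitted. Distinguishing whether the largest belongs to $X_k$ or to $cS_k$, we get
$$\|R_k-cS_k\|^2\ge\min\big[c^2\|S_k\|^2,\ \|X_k\|^2+c^2\{\|S_k\|^2-\sigma_1(S_k)^2\}\big]. \tag{13}$$

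Now $\|X_k\|^2\ge r\sigma_1(S_k)^2/\gamma^2$, so $\|R-cS\|\ge\min(c,r^{1/2}/\gamma)\|S\|$. This minimum exceeds $h$. Hence (12) bounds $\|S\|$ by a multiple of $\|\Xi\|$, and $\|R\|\le(\|S\|+\|\Xi\|)/a$. □

### Theorem 1(i) and Theorem 3(i)

*Proof of Theorem 1(i).* If (5) is strict, apply Lemmas 1 and 2 with $\gamma=1$ and $\Xi=0$.

Suppose that $h=r^{1/2}$, so that $c>r^{1/2}$. Then (12) and (13) force $\|R_k-cS_k\|^2=r\|S_k\|^2$ for every $k$. If $S_k=0$, then $R_k=0$. If $S_k\ne0$, equality requires that $S_k=-\sigma u\otimes v$ for unit vectors $u,v$, and that all $r$ singular values of $X_k$ equal $\sigma$. It also requires that $X_k^*$ be the best rank-one approximation of $X_k-cS_k$, which is $-cS_k$.

For such a $k$, put the factors in singular value form. Perturbing any one pair $(\phi_{kl},\beta_{kl})$ by $(u,v)$ gives $\mathcal Q=0$. As $\mathcal Q\ge0$, this direction is $\mathcal Q$-orthogonal to every other direction. Pairing it with a perturbation $w$ of $\beta_{jl'}$, where $j\ne k$, gives
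$$\langle u,\phi_{jl'}\rangle\langle\beta_{kl},w\rangle+\langle\phi_{kl},\phi_{jl'}\rangle\langle v,w\rangle=0\qquad\text{for all }w\in\mathcal T.$$
The vectors $\beta_{kl}$ and $v$ are nonzero and orthogonal. Hence $\phi_{jl'}$ is uncorrelated with $u$ and with every $\phi_{kl}$.

It follows that $\langle R_k,X_j\rangle=0$ whenever $j\ne k$. If some $S_j\ne0$, then
$$0=\langle S_j,X_j\rangle=\sum_k\langle R_k,X_j\rangle=\langle X_j+cS_j,X_j\rangle=\|X_j\|^2>0,$$
which is impossible. Thus $S=0$ and $R=0$. □

*Proof of Theorem 3(i).* Choose $\gamma>1$ with $\gamma(1/a-1/b)<2r^{1/2}$. For a fit $X$, let $S=GR$ and let $X_k'$ be a best rank-$r$ approximation of $X_k-S_k/\gamma$. Comparison with $X_k$ gives
$$2\langle S_k,X_k'-X_k\rangle\le-\gamma\|X_k'-X_k\|^2.$$
Replacing $X_k$ alone by $X_k'$ therefore lowers $L$ by at least $(\gamma-1)\|X_k'-X_k\|^2$. The exact backfitting update lowers it at least as much.

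Put $S'=S+\gamma(X'-X)$. Then $-S_k'/\gamma$ is the part discarded in forming $X_k'$, so $(X',S')$ is $\gamma$-aligned. Also
$$S'=G(X'-X^*)-(G-\gamma I)(X'-X).$$
Lemma 2 gives $\|X'-X^*\|\le C(b+\gamma)\|X'-X\|$, and hence
$$L(X)\le b\{1+C(b+\gamma)\}^2\|X'-X\|^2.$$
The $d$ possible decreases thus sum to at least $\kappa L(X)$, for some $\kappa=\kappa(a,b,r)>0$. Both their maximum and their mean are at least $\kappa L(X)/d$. □

### A reduced Hessian

Let $\tilde G=G$ and $\Xi=0$. Suppose that $\phi_{k1},\ldots,\phi_{kr},\psi_k$ are orthonormal with span $H_k^0\subset H_k$, and that $H_k\ominus H_k^0$ is orthogonal to every $H_j^0$. Suppose also that
$$R_k=\sum_l\phi_{kl}\otimes g_{kl}-\psi_k\otimes y_k .$$
For the random vectors $\phi=(\phi_{kl})$ and $\psi=(\psi_k)$, put
$$P=\operatorname{var}(\phi),\qquad M=P^{-1}\operatorname{cov}(\phi,\psi),\qquad Q=\operatorname{var}(\psi)-M^\top PM.$$
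These matrices act on vectors with entries in $\mathcal T$, and we write $|w|_Q^2=\sum_{j,k}Q_{jk}\langle w_j,w_k\rangle$.

The coefficients of $S=GR$ along $\phi$ are $P(g-My)$, and those along $\psi$ are $M^\top P(g-My)-Qy$. Hence $S_k=-\psi_k\otimes s_k$ for all $k$ if and only if
$$g=My,\qquad s=Qy. \tag{14}$$
The fit is then stationary if $s_k\perp\beta_{kl}$ for all $k$ and $l$.

Assume (14), and take $u_{kl}=x_{kl}\psi_k$ with $x_{kl}$ real. Put $w_k=\sum_lx_{kl}\beta_{kl}$ and $\zeta_{kl}=x_{kl}s_k$. Since $\psi-M^\top\phi$ is uncorrelated with $\phi$,
$$\mathcal Q(u,v)=|w|_Q^2+|v+Mw|_P^2-2\langle\zeta,v\rangle=\mathcal H(x)+|v+Mw-P^{-1}\zeta|_P^2, \tag{15}$$
where
$$\mathcal H(x)=|w|_Q^2+2\langle\zeta,Mw\rangle-|\zeta|_{P^{-1}}^2. \tag{16}$$

**LEMMA 3.** *In this setting let $X\ne X^*$ satisfy (14). Suppose that, for each $k$, the $\beta_{kl}$ are linearly independent and orthogonal to $s_k$. If $\mathcal H$ is positive definite, then $L(X')-L(X)\ge c\|X'-X\|^2$ for some $c>0$ and all fits $X'$ near $X$. In particular, every sufficiently small ball centred at $X$ is a trap.*

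*Proof.* Let $\beta_{kl}+v_{kl}$ be the coefficient of $\phi_{kl}$ in $X_k'$. Near $X$ these $r$ functions are linearly independent, so they span the row space of $X_k'$. Consequently
$$X_k'=\sum_l(\phi_{kl}+u_{kl})\otimes(\beta_{kl}+v_{kl}),$$
where each $u_{kl}$ is orthogonal to $\phi_{k1},\ldots,\phi_{kr}$, and $\|(u,v)\|\asymp\|X'-X\|$. By stationarity,
$$L(X')-L(X)=\mathcal Q(u,v)+O(\|(u,v)\|^3).$$

Write $u_{kl}=x_{kl}\psi_k+u_{kl}'$ with $u_{kl}'\perp H_k^0$. Then $\mathcal Q$ is the sum of (15) and $\|\sum_{k,l}u_{kl}'\otimes\beta_{kl}\|^2$. By (2) and linear independence, the last term is at least a positive multiple of $\|u'\|^2$. So $\mathcal Q$ is at least a positive multiple of $\|(u,v)\|^2$. □

### Theorem 2(i)

We prove a stable version, which is also needed for Theorem 4. Theorem 2(i) is the case $\tilde G=G$, $\Xi=0$.

**LEMMA 4.** *Let $d=2$, $r=1$ and $\rho<4/5$. There are $\epsilon>0$ and $C<\infty$, depending only on $\rho$, with the following property. If the maximal correlation between $H_1$ and $H_2$ is at most $\rho$ and $\|\tilde G-G\|_{\rm op}\le\epsilon$, then every second-order point of (10) satisfies $\|R\|\le C\|\Xi\|$.*

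*Proof.* We may assume that $\dim H_k\ge2$ and $\dim\mathcal T\ge4$. Otherwise adjoin orthogonal directions, on which $\tilde G=G$ and $\Xi=0$; this preserves (11).

If the lemma fails, rescaling gives a sequence of problems and second-order points with $\|R\|=1$, $\|\Xi\|\to0$ and $\|\tilde G-G\|_{\rm op}\to0$.

*Passage to a limit.* Write $X_k=\sigma_k\phi_k\otimes\beta_k$ with $\phi_k$ and $\beta_k$ of unit norm. Choose unit vectors $\psi_k\perp\phi_k$ in $H_k$, and a four-dimensional subspace of $\mathcal T$, so that $X_k$ and $X_k^*$ lie in $\operatorname{span}(\phi_k,\psi_k)\otimes\mathbb R^4$. Restrict the problem to these spaces. By Lemma 1,
$$S_k=-\psi_k\otimes s_k,\qquad s_k=\omega_k\nu_k,\qquad\omega_k=\tau_k\sigma_k,$$
where $\nu_k$ is a unit vector orthogonal to $\beta_k$ and the $\tau_k$ are bounded.

Write $R_k=\phi_k\otimes g_k-\psi_k\otimes y_k$. Since $X_k^*=X_k-R_k$ has rank at most one, the exterior product $(\sigma_k\beta_k-g_k)\wedge y_k$ vanishes. Therefore
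$$(\omega_k\beta_k-\tau_kg_k)\wedge y_k=0. \tag{17}$$

Along a subsequence, all these quantities except possibly $\sigma_k$ converge, as does the covariance matrix of $(\phi_1,\phi_2,\psi_1,\psi_2)$. From now on the symbols denote the limits. They satisfy $S=GR$ and $\|R\|=1$. Hence (14) and (17) hold, and
$$\sum_k\langle s_k,y_k\rangle=\langle R,GR\rangle>0 .$$

Suppose that $s_1$ and $s_2$ lay on one line. By (14), so would the $y_k$ and $g_k$. Then (17) and $\nu_k\perp\beta_k$ would give $y_k=0$ whenever $\omega_k\ne0$, contradicting the last display. Thus $s_1$ and $s_2$ span a plane, and $\omega_k\ne0$ and $y_k\ne0$. By (17), both $\beta_k$ lie in this plane.

Orient the plane. Change the signs of $(\nu_k,\omega_k,\tau_k)$, if necessary, so that $\nu_k$ is $\beta_k$ rotated through a positive right angle. Let $\theta$ be the angle from $\beta_1$ to $\beta_2$.

Since $\omega_k\ne0$ in the limit, $\sigma_k\neq0$ eventually. Apply (11) with factors $(\phi_k,\sigma_k\beta_k)$ and $u_k=x_k\psi_k/\sigma_k$. The resulting inequality does not involve $\sigma_k$, so it passes to the limit. By (15), the form (16) is nonnegative when $w_k=x_k\beta_k$ and $\zeta_k=x_k\tau_k\nu_k$.

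*The first-order constraint.* Put $q=(Q_{11}Q_{22})^{1/2}$ and
$$\alpha_0=Q_{12}\cos\theta/q,\qquad\alpha_1=-\tau_1M_{12}\sin\theta/q,\qquad\alpha_2=\tau_2M_{21}\sin\theta/q.$$
Insert $g=My$ and $y=Q^{-1}s$ in (17), and use $(\det Q)\,y_1\wedge y_2=\omega_1\omega_2\sin\theta$. This gives
$$Q_{22}\omega_1=q(\alpha_0+\alpha_1)\omega_2,\qquad Q_{11}\omega_2=q(\alpha_0+\alpha_2)\omega_1.$$
Hence $(\alpha_0+\alpha_1)(\alpha_0+\alpha_2)=1$, and so
$$|2\alpha_0+\alpha_1+\alpha_2|\ge2. \tag{18}$$

*The second-order constraint.* Put $\mu=P_{12}$ and $\lambda_k=\tau_k\{(1-\mu^2)Q_{kk}\}^{-1/2}$. In the variables $Q_{kk}^{1/2}x_k$, the matrix of (16) has diagonal entries $1-\lambda_k^2$ and off-diagonal entry
$$\alpha_0+\mu\lambda_1\lambda_2\cos\theta-\alpha_1-\alpha_2.$$
Let $\lambda=(|\lambda_1|+|\lambda_2|)/2$. Nonnegativity gives $\lambda\le1$ and
$$|\alpha_0+\mu\lambda_1\lambda_2\cos\theta-\alpha_1-\alpha_2|\le\{(1-\lambda_1^2)(1-\lambda_2^2)\}^{1/2}\le1-\lambda^2. \tag{19}$$

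*The correlation constraint.* Since $\psi_2\perp\phi_2$, the regression of $\psi_2$ on $(\phi_1,\phi_2)$ is $M_{12}(\phi_1-\mu\phi_2)$. Therefore $M_{12}^2(1-\mu^2)=1-Q_{22}$, and likewise $M_{21}^2(1-\mu^2)=1-Q_{11}$. With $\chi=\max_k(1/Q_{kk}-1)^{1/2}$, it follows that
$$|\alpha_k|\le|\lambda_k|\,\chi\,|\sin\theta|,\qquad k=1,2. \tag{20}$$

Next, $(1-\mu^2)Q_{22}$ is the Gram determinant of $(\phi_1,\phi_2,\psi_2)$. It equals the squared distance from $\phi_1$ to $\operatorname{span}(\phi_2,\psi_2)$, and so is at least $1-\rho^2$.

Similarly, $(1-Q_{12}^2/q^2)Q_{22}$ is the squared distance from $\psi_2$ to $\operatorname{span}(\phi_1,\psi_1,\phi_2)$. It too is at least $1-\rho^2$, because every $\psi_2+x\phi_2$ has norm at least one.

The same bounds hold with $Q_{11}$ in place of $Q_{22}$. With $\bar\mu=\max(|\mu|,|Q_{12}|/q)$, we obtain
$$1-\bar\mu^2\ge(1-\rho^2)(1+\chi^2)>\tfrac9{25}(1+\chi^2),$$
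that is, $25\bar\mu^2+9\chi^2<16$. Put $c_1=\bar\mu|\cos\theta|$ and $c_2=\chi|\sin\theta|$. By the Cauchy–Schwarz inequality,
$$5c_1+3c_2<4. \tag{21}$$

*Contradiction.* From (18)–(20),
$$2(1-c_1)\le|\alpha_1+\alpha_2|\le\min\{2c_2\lambda,\ c_1(1+\lambda^2)+1-\lambda^2\}.$$
As $c_1<1$, this gives $\lambda>0$, $c_2\ge(1-c_1)/\lambda$ and $c_1\ge(1+\lambda^2)/(3+\lambda^2)$.

If $\lambda\le3/5$, then $5c_1+3c_2\ge5$. Otherwise $5c_1+3(1-c_1)/\lambda$ is increasing in $c_1$, and
$$5c_1+3c_2\ge\frac{5+5\lambda^2+6/\lambda}{3+\lambda^2}=4+\frac{(1-\lambda)(2-\lambda)(3+\lambda)}{\lambda(3+\lambda^2)}\ge4.$$
Both cases contradict (21). □

### Theorem 2(ii) and Theorem 3(ii)

Under (7), let $H_k^0$ be the first Fourier frequency of $Z_k$. The orthogonality required for (14)–(16) then holds. Let $\Pi$ be the $2\times2$ matrix that exchanges coordinates.

*Proof of Theorem 2(ii).* In Section 4,
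$$\langle\phi_1,\phi_2\rangle=\mu=-\langle\psi_1,\psi_2\rangle,\qquad\langle\phi_1,\psi_2\rangle=\langle\phi_2,\psi_1\rangle=\eta.$$
With $\varepsilon=1-\rho^2$, this gives
$$P^{-1}=\frac53\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix},\qquad M=\eta P^{-1}\Pi,\qquad Q=\varepsilon P^{-1}.$$
By (8) and (9), $y_k=\beta_k^*$ and $g_k=\beta_k-\frac52\mu\eta\beta_k^*=\eta(f_+\mp f_-)$. Since $(P^{-1}y)_k=f_+\pm f_-$, condition (14) holds with $s_k=\varepsilon(f_+\pm f_-)$.

The functions $f_+$ and $f_-$ are orthogonal, with squared norms $4-5\mu$ and $4+5\mu$. Hence
$$\begin{gathered}
\langle s_k,\beta_k\rangle=0,\qquad\|\beta_k\|^2=12\eta^2,\qquad\langle\beta_1,\beta_2\rangle=15\mu\eta^2,\\
\|s_k\|^2=8\varepsilon^2,\qquad\langle s_1,s_2\rangle=-10\mu\varepsilon^2,\qquad\langle s_1,\beta_2\rangle=\langle s_2,\beta_1\rangle=6\varepsilon\eta .
\end{gathered}$$
Substitution in (16) yields
$$\mathcal H(x)=\tfrac43(1-\rho^2)(25\rho^2-16)(x_1^2+x_1x_2+x_2^2).$$
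This is positive definite for $4/5<\rho<1$, so Lemma 3 applies.

Finally, $L(X)=\sum_k\langle s_k,y_k\rangle=8\varepsilon$ and $L(0)=L(X)+\|X_1+X_2\|^2=8\varepsilon+36\eta^2$. These give the ratio stated in Section 4. □

*Proof of Theorem 3(ii).* Use (7), with $\phi_1(z)=\psi_2(z)=2^{1/2}\cos2\pi z$ and $\psi_1(z)=\phi_2(z)=2^{1/2}\sin2\pi z$. Let $f_1,f_2$ be smooth orthonormal functions with nonzero integrals. Set $X_k^*=\psi_k\otimes f_k$ and $X_k=\rho\,\phi_k\otimes f_{3-k}$.

Here $P=I$, $M=\rho\Pi$ and $Q=(1-\rho^2)I$, so (14) holds. Backfitting replaces $X_k$ by the best rank-one approximation of
$$X_k-S_k=\rho\,\phi_k\otimes f_{3-k}+(1-\rho^2)\psi_k\otimes f_k.$$
When $\rho>1-\rho^2$, that approximation is unique and equals $X_k$. □

### Theorem 1(ii) and Theorem 2(iii)

We first show how to turn a covariance matrix into a regular model. The first step of the proof is a vector version of an argument in Guo & Zhang (2022).

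**LEMMA 5.** *Let $\Sigma$ be a covariance matrix for $d$ blocks $\xi_k=(\phi_{k1},\ldots,\phi_{kr},\psi_k)$, with identity diagonal blocks and spectrum in $[a,b]$. Let $y_1,\ldots,y_d$ be smooth functions with nonzero integrals, take $f_T=1$, and put $\beta=My$ and $s=Qy$. Suppose that, for each $k$, the $\beta_{kl}$ are linearly independent and orthogonal to $s_k$, and that $\mathcal H$ is positive definite. Then some regular model with $d$ covariates satisfies (2) and has a trap.*

*Proof.* Take the $\xi_k$ jointly Gaussian, and append an independent standard normal variable $V_k$ to each block. The enlarged covariance matrix, still written $\Sigma$, has spectrum in $[a,b]$. Let $\bar H_k$ be the space of centred, square integrable functions of $(\xi_k,V_k)$.

Expand these functions in Hermite polynomials. Different degrees are uncorrelated. In degree $j$, the covariance operator is the restriction to symmetric tensors of the block matrix $\Sigma^{(j)}=(\Sigma_{kk'}^{\otimes j})_{k,k'}$.

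For $j\ge2$, the matrix $\Sigma^{(j)}$ is a principal submatrix of $\Sigma\otimes\Sigma^{(j-1)}$. The corresponding submatrix of $I\otimes\Sigma^{(j-1)}$ is the identity. By induction, $aI\le\Sigma^{(j)}\le bI$, so the $\bar H_k$ satisfy (2).

Lemma 3 now applies in these spaces, with $X_k^*=\psi_k\otimes y_k$ and $X_k=\sum_l\phi_{kl}\otimes\beta_{kl}$. It gives a ball centred at $X$ on whose boundary $L$ exceeds $L(X)$ by a fixed positive amount at all fits.

Next divide $\mathbb R^{r+1}$ into $J$ boxes of equal standard Gaussian probability, using dyadic quantiles. Let $I_k\in\{0,\ldots,J-1\}$ label the box containing $\xi_k$. Put $Z_k=\{I_k+\Phi(V_k)\}/J$, where $\Phi$ is the standard normal distribution function. The density of $\mathbf Z$ takes finitely many values, all positive because $\Sigma$ is nonsingular. The spaces $H_k$ of $Z_k$ lie in $\bar H_k$, so they satisfy (2).

As the partition is refined, the distances from $\phi_{kl}$ and $\psi_k$ to $H_k$ tend to zero, by martingale convergence. We can therefore choose smooth centred functions $\phi_k^*$ with $\phi_k^*(Z_k)\to\psi_k$ in $L^2$, and fits built from the $H_k$ that tend to $X$.

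The criterion with truth $\phi_k^*\otimes y_k$ converges to the original criterion uniformly on the closed ball. For large $J$, the intersection of the ball with $\bigoplus_kH_k\otimes\mathcal T$, which is again a ball, is thus a trap. Rescaling the true factors makes the model regular. □

Below, $f_1,\ldots,f_m$ are smooth orthonormal functions with nonzero integrals. They can be obtained by rotating the first $m$ elements of the cosine basis.

*Proof of Theorem 2(iii).* Take $m=d$ and read indices modulo $d$. Let $\operatorname{cov}(\phi_k,\psi_{k+1})=\delta$, with all other off-diagonal covariances zero. Then $\Sigma$ has eigenvalues $1\pm\delta$, while $P=I$ and $Q=(1-\delta^2)I$.

With $y_k=f_k$ we get $\beta_k=\delta f_{k+1}$ and $s_k=(1-\delta^2)f_k$. The middle term of (16) vanishes, since $f_k\perp f_{k+2}$ for $d\ge3$. Thus
$$\mathcal H(x)=(1-\delta^2)(2\delta^2-1)|x|^2,$$
and Lemma 5 applies. □

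*Proof of Theorem 1(ii).* Put $p=(a+b)/2$, $\delta=(b-a)/2$, $q=ab/p$ and $\lambda=\delta/(pr^{1/2})$. Failure of (5) is equivalent to $\lambda>q$.

*The index set.* Let $D$ be a large integer and $m=rD+1$. For each $i\in\{1,\ldots,m\}$, split the other $rD$ indices into $D$ groups of size $r$. Introduce one covariate $k$ for each index $i(k)$ and each of its groups $\{j(k,1),\ldots,j(k,r)\}$, so that $d=mD$. Every ordered pair of distinct indices equals $(i(k),j(k,l))$ for exactly one $(k,l)$.

*The covariance matrix.* Define matrices with orthonormal columns by
$$A_{k,i}=D^{-1/2}1\{i(k)=i\},\qquad B_{kl,j}=(rD)^{-1/2}1\{j(k,l)=j\}.$$
Specify $\Sigma$ through
$$\begin{gathered}
\operatorname{var}(\phi)=\omega_1(I-BB^\top)+pBB^\top,\qquad\operatorname{var}(\psi)=\omega_2(I-AA^\top)+pAA^\top,\\
\operatorname{cov}(\phi,\psi)=\delta BA^\top,
\end{gathered}$$
where $\omega_1=(rD-p)/(rD-1)$ and $\omega_2=(D-p)/(D-1)$.

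All variances equal one. Variables in the same block are uncorrelated, because $i(k),j(k,1),\ldots,j(k,r)$ are distinct. The eigenvalues of $\Sigma$ are $a$, $b$, $\omega_1$ and $\omega_2$. The last two are $1+O(1/D)$, so they lie in $[a,b]$ for large $D$. Moreover,
$$M=(\delta/p)BA^\top,\qquad Q=\omega_2(I-AA^\top)+qAA^\top .$$

*The spurious fit.* Take $y_k=f_{i(k)}$. Then $\beta_{kl}=\lambda f_{j(k,l)}$ and $s_k=qf_{i(k)}$, which are mutually orthogonal for each $k$. In (16) we have $|w|^2=\lambda^2|x|^2$ and $|\zeta|^2=q^2|x|^2$. Since each ordered pair of indices occurs only once,
$$|A^\top w|^2=\lambda^2|x|^2/D,\qquad|B^\top\zeta|^2=q^2|x|^2/(rD).$$
It follows that $\mathcal H(x)=\{\lambda^2-q^2+O(1/D)\}|x|^2$, uniformly in $x$. This is positive definite for large $D$, and Lemma 5 completes the proof. □

### Theorem 4

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.4). Let $W_i$ be independent, centred, symmetric $J\times J$ matrices with $\|W_i\|_{\rm op}\le B$, and let $v=\|\sum_iEW_i^2\|_{\rm op}$. Then
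$$\operatorname{pr}\Big(\Big\|\sum_iW_i\Big\|_{\rm op}\ge x\Big)\le2J\exp\{-x^2/(2v+2Bx/3)\}.$$

*Proof of Theorem 4.* Replace each $\phi_{kl}$ by $\phi_{kl}-E\phi_{kl}(Z_k)$ and adjust $\beta_0$ accordingly. Together with the subtracted constants, on which $L_n$ no longer depends, this is a smooth invertible change of parameters. It preserves second-order points. We may thus work with population-centred spline spaces, which inherit (2).

Let $\Psi(\mathbf z)$ stack the constant $1$ and orthonormal bases of these spaces. Let $\Theta(t)$ be an orthonormal basis of the time splines. A spline $g$ with $K$ knots and bounded mesh ratio satisfies $\sup g^2\le CK\int g^2$, by equivalence of norms for polynomials on each knot interval. Hence $\sup|\Psi|^2=O(K_A)$ and $\sup|\Theta|^2=O(K_C)$.

Replace each true function by a spline approximant, centred in the case of $\phi_k^*$. This gives a target $(\beta_0^\circ,X^\circ)$ with each $X_k^\circ$ of rank at most one. Its errors $b_{ij}$ at the observations are uniformly $O(\rho_A+\rho_C)$.

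In terms of the deviation $(R_0,R)$ from this target, $L_n$ is a constant plus a quadratic of the form (10), with
$$\begin{aligned}
\hat G&=\frac1n\sum_i\frac1{N_i}\sum_j\Psi(\mathbf Z_i)\Psi(\mathbf Z_i)^\top\otimes\Theta(T_{ij})\Theta(T_{ij})^\top,\\
\hat\Xi&=\frac1n\sum_i\frac1{N_i}\sum_j\{U_i(T_{ij})+e_{ij}+b_{ij}\}\,\Psi(\mathbf Z_i)\otimes\Theta(T_{ij}).
\end{aligned}$$

*The quadratic term.* The matrix $\hat G$ has mean $\operatorname{diag}(I,G)$. It is a sum of $n$ independent nonnegative matrices, each of norm $O(K_AK_C/n)$. Bernstein's inequality applies with $B$ and $v$ both of this order. By Assumption 4,
$$\|\hat G-\operatorname{diag}(I,G)\|_{\rm op}=o_p(1).$$

*The linear term.* By the Cauchy–Schwarz inequality, the $b_{ij}$ contribute at most $\|\hat G\|_{\rm op}^{1/2}\max|b_{ij}|$ to $\|\hat\Xi\|$. The remainder of $\hat\Xi$ is an average of $n$ independent centred vectors. Separating equal and unequal time indices, and applying Bessel's inequality to the latter, gives
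$$E\Big|\frac1{N_i}\sum_j\{U_i(T_{ij})+e_{ij}\}\Theta(T_{ij})\Big|^2\le\frac{CK_C}{N_i}+E\|U\|^2 .$$
Therefore $\|\hat\Xi\|^2=O_p(\epsilon_n)$, where $\epsilon_n\to0$ denotes the rate in (6).

*Elimination of the mean.* Use the subscript $0$ for the block of $\beta_0$ and $+$ for the other blocks. With probability tending to one, $\hat G_{00}$ is positive definite, and every stationary point has
$$R_0=\hat G_{00}^{-1}(\hat\Xi_0-\hat G_{0+}R).$$
Substituting this relation gives a profiled criterion of the form (10), with
$$\tilde G=\hat G_{++}-\hat G_{+0}\hat G_{00}^{-1}\hat G_{0+},\qquad\Xi=\hat\Xi_+-\hat G_{+0}\hat G_{00}^{-1}\hat\Xi_0 .$$
Thus $\|\tilde G-G\|_{\rm op}=o_p(1)$ and $\|\Xi\|^2=O_p(\epsilon_n)$. Every second-order point of $L_n$ yields one of the profiled criterion.

*Part (i).* If (5) is strict, apply Lemmas 1 and 2 with $a-\epsilon$, $b+\epsilon$ and $\gamma=1+\epsilon$, for a small fixed $\epsilon>0$. In the two-covariate case apply Lemma 4. On an event of probability tending to one, all second-order points then satisfy $\|R_0\|+\|R\|\le C\|\hat\Xi\|$. This proves (6) under population centring.

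Let $\Psi_k$ be the $k$th centred block of $\Psi$. Sample centring changes $\hat X_k$ by at most
$$\Big|\frac1n\sum_i\Psi_k(Z_{ik})\Big|\,\|\hat X_k\|=O_p\{(K_A/n)^{1/2}\},$$
and changes $\hat\beta_0$ by at most the sum of these amounts. So (6) continues to hold.

*Part (ii).* Up to an additive constant, the profiled criterion converges in probability to $L$, uniformly over spline fits in the closure of the trap. Since $K_A,K_C\to\infty$, every fit is a limit of spline fits. With probability tending to one, the minimum of the profiled criterion over spline fits in the closed ball is therefore attained in the interior. This gives a local minimizer of $L_n$ whose distance from $X^*$ is bounded below. Sample centring moves it by $o_p(1)$. □

## REFERENCES

BALDI, P. & HORNIK, K. (1989). Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks* **2**, 53–58.

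BUJA, A., HASTIE, T. & TIBSHIRANI, R. (1989). Linear smoothers and additive models. *The Annals of Statistics* **17**, 453–555.

CONNOR, G., HAGMANN, M. & LINTON, O. (2012). Efficient semiparametric estimation of the Fama–French model and extensions. *Econometrica* **80**, 713–754.

DONNELL, D. J., BUJA, A. & STUETZLE, W. (1994). Analysis of additive dependencies and concurvities using smallest additive principal components. *The Annals of Statistics* **22**, 1635–1673.

GUO, Z. & ZHANG, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications* **150**, 1037–1058.

HA, W., LIU, H. & BARBER, R. F. (2020). An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM Journal on Optimization* **30**, 2927–2955.

HU, L., HUANG, T. & YOU, J. (2019). Estimation and identification of a varying-coefficient additive model for locally stationary processes. *Journal of the American Statistical Association* **114**, 1191–1204.

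HU, L., HUANG, T. & YOU, J. (2021). Robust inference in varying-coefficient additive models for longitudinal/functional data. *Statistica Sinica* **31**, 773–796.

LIN, D., SUN, R. & ZHANG, Z. (2020). On the landscape of one-hidden-layer sparse networks and beyond. arXiv:2009.07439.

MCRAE, A. D. (2026). Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.

MCRAE, A. D. & ZHANG, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

SHEN, J. & LI, P. (2018). A tight bound of hard thresholding. *Journal of Machine Learning Research* **18**(208), 1–42.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

ZHANG, H., BI, Y. & LAVAEI, J. (2021). General low-rank matrix optimization: geometric analysis and sharper bounds. arXiv:2104.10356.

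ZHANG, R. Y. (2021). Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790.

ZHANG, R. Y., SOJOUDI, S. & LAVAEI, J. (2019). Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *Journal of Machine Learning Research* **20**(114), 1–34.

ZHANG, X. & WANG, J.-L. (2015). Varying-coefficient additive models for functional data. *Biometrika* **102**, 15–32.

ZHANG, X., ZHONG, Q. & WANG, J.-L. (2020). A new approach to varying-coefficient additive models with longitudinal covariates. *Computational Statistics & Data Analysis* **145**, 106912.
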